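\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\title{A Sharp Threshold for the Cost of Noise in Universal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the passage from realizable to agnostic universal rates can be pushed in binary classification.
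Hanneke and Moran (2026) showed that, when the marginal distribution is unrestricted, the realizable rates $e^{-n}$ and $1/n$ of infinite classes become $e^{-o(n)}$ and $o(n^{-1/2})$.
We allow any family of marginals under each of which the class is totally bounded, and we find the exact extent of both phenomena.
If the realizable error is eventually below $c/n$ with $c<1/(2e)$, then the agnostic rate is $O(1/n)$, and every faster polynomial rate is also preserved.
At $c=1/(2e)$, the optimal agnostic rate can jump to $o(n^{-1/2})$.
A regularly varying realizable rate $R$ guarantees the agnostic rate $o(n^{-1/2})$ if and only if $\sum_n R(n)\sqrt{\log(n)/n}<\infty$.
We also identify all pairs of realizable and agnostic exponents that occur.
\end{abstract}

\section{Introduction}
\label{sec:intro}

One of the oldest lessons of statistical learning theory is that noise in the labels costs a square root.
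For a class of finite VC dimension, the worst-case error after $n$ examples is of order $1/n$ when some concept labels the data perfectly (the \emph{realizable} case).
Without that assumption (the \emph{agnostic} case), the worst-case excess error is of order $n^{-1/2}$ \citep{dgl}.

The cost is less predictable for \emph{universal} rates, which describe the learning curve of each fixed distribution.
\citet{bhmvy} proved that the optimal realizable universal rate of a nontrivial class is $e^{-n}$, $1/n$, or arbitrarily slow.
\citet{hm} proved that, for infinite classes, the corresponding agnostic rates are $e^{-o(n)}$, $o(n^{-1/2})$, and arbitrarily slow.
Thus noise is almost free in the first case, and costs almost a full square root in the second.

This leaves two questions about the reach of their upper bounds.
How slow can a realizable learning curve be before noise stops being free?
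How slow can it be before the rate $o(n^{-1/2})$ is lost?
The distribution-free setting cannot answer either question, because it has no optimal rates between the three just listed.
The intermediate rates appear once the marginal distribution is assumed to belong to a given family.

In this work we answer both questions for arbitrary families of marginals.
We assume only that the class is totally bounded under each marginal.
This holds automatically for the classes covered by the two upper bounds of \citet{hm}, and we show that it cannot be dropped.

The first boundary is a \emph{constant}.
Suppose that some algorithm has $\limsup_n n\,\E[\text{error}]<1/(2e)$ on every realizable distribution.
Then another algorithm has excess error $O(1/n)$ on every noisy distribution, with no margin condition of any kind.
Faster realizable rates, such as $n^{-2}$, also carry over unchanged.
If the strict inequality is replaced by a weak one, the optimal agnostic rate can be $o(n^{-1/2})$ and no better.

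The second boundary is an \emph{integral test}, and it lies far from $1/n$.
The realizable rate $n^{-1/2}(\log n)^{-3/2-\varepsilon}$ still guarantees the agnostic rate $o(n^{-1/2})$.
For $\varepsilon=0$, the optimal agnostic rate can be $n^{-1/2}\log\log n$.
Between the two boundaries, the realizable rate does not determine the agnostic one: every pair of rates $n^{-\alpha}$ and $n^{-\beta}$ with $1/2<\beta\le\alpha\le1$ occurs.

\paragraph{Background:}
The closest work is that of \citet{hm}.
We take from it the reduction to distributions whose Bayes classifier lies in the closure of the class, and the idea behind Lemma~\ref{lem:atoms}.
\citet{hx} found the agnostic universal rates of empirical risk minimization, and \citet{dhs} studied agnostic rates whose constants may depend only on the marginal.
\citet{bhmst} characterized the coefficient of the realizable rate $1/n$ up to a universal factor.
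These works place no restriction on the marginal.

For restricted marginals, \citet{bi} showed that total boundedness characterizes uniform learnability under a single marginal.
\citet{hklm} reduced uniform agnostic learning to uniform realizable learning for any family of marginals, by running the realizable learner on all labelings of an unlabeled sample.
In that generality, their bound turns the rate $1/n$ into $n^{-1/3}$.
The number $1/(2e)$ is familiar from classical realizable lower bounds \citep[Chapter~14]{dgl}.
We know of no earlier result in which an error below this level implies tolerance to noise.

\paragraph{Technical contributions and challenges:}
Littlestone and VCL trees do not determine the rates under restricted marginals, so our upper bounds treat the realizable learner as a black box.
There are three ingredients.

The main one is a decoding argument.
The labelings of a sample on which a learner beats $1/(2en)$ behave like an error-correcting code.
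Consequently, a fixed rough approximation of the target can be corrected from \emph{unlabeled} data, at the learner's own rate.
This gives a countable list of algorithms that never read a label, one of which succeeds.

The second ingredient selects from a countable list of algorithms at an additive cost of $e^{-o(n)}$.
Ordinary validation would cost $n^{-1/2}$.
We instead take the first algorithm whose claimed learning curve has not been refuted at small sample sizes.
This is in the spirit of identification by enumeration \citep{gold,dp}.
\citet{hrw} obtain near-exponential rates for countable dictionaries of fixed regression functions when the best risk is attained.

The third ingredient is a penalized search in the tree of labelings of an unlabeled sequence.
Describing a labeling by the mistakes of a predictor is an idea of \citet{bps}, used for random sequences by \citet{whgs}.
Chaining with description lengths appears in the work of \citet{ab}.
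The new difficulty is to obtain $o(n^{-1/2})$ rather than $O(n^{-1/2})$, under the weakest possible condition.
We do this by a compactness argument in the tree, which takes the place of the analysis of partial concept classes in \citet[Section~9]{hm}.

\section{Summary of the Main Results}
\label{sec:main}

Let $\X$ be a Polish space.
A \emph{classifier} is a universally measurable map $\X\to\{0,1\}$.
A \emph{learning algorithm} $\A$ is a sequence of universally measurable maps $(\X\times\{0,1\})^n\times\X\to\{0,1\}$, and $\A(S)$ denotes the classifier it returns on a sample $S$.
For a distribution $P$ on $\X\times\{0,1\}$, let $P_X$ be its marginal, let $S_n\sim P^n$, and let $\er_P(f)=P((x,y):f(x)\ne y)$.

A \emph{problem} is a pair $(\cH,\D)$ of a nonempty class of classifiers and a family of distributions on $\X$.
It is \emph{totally bounded} if $\cH$ is totally bounded in $L_1(\mu)$ for each $\mu\in\D$; no uniformity in $\mu$ is required.
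We call $P$ \emph{admissible} if $P_X\in\D$, and \emph{realizable} if also $\inf_{h\in\cH}\er_P(h)=0$.
The \emph{excess error} of $\A$ is $\E[\er_P(\A(S_n))]-\inf_{h\in\cH}\er_P(h)$.
The following notions adapt those of \citet{hm}.

\begin{itemize}
\item A problem is \textbf{agnostically learnable at rate $R$} if one algorithm has, for each admissible $P$, excess error at most $CR(cn)$ for all $n$, where $C,c>0$ may depend on $P$.
\item This rate is \textbf{optimal} if, in addition, there is $c>0$ such that every algorithm has excess error at least $cR(n)$ for infinitely many $n$ under some admissible $P$.
\item A problem is \textbf{agnostically learnable at rate $o(n^{-1/2})$} if one algorithm has, for each admissible $P$, excess error at most $o(n^{-1/2})$.
Its \textbf{optimal rate is exactly $o(n^{-1/2})$} if, in addition, for each $\phi(n)=o(n^{-1/2})$, every algorithm has excess error at least $\phi(n)$ for infinitely many $n$ under some admissible $P$.
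\end{itemize}
The \textbf{realizable} versions quantify over realizable $P$ only.
Our main result is the following threshold.

\begin{theorem}
\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose a totally bounded problem has an algorithm $\A$ such that
\[
\limsup_{n\to\infty}\ n\,\E[\er_P(\A(S_n))]<\frac1{2e}\qquad\text{for every realizable }P.
\]
Then the problem is agnostically learnable at rate $1/n$.
\item[(b)] There is a totally bounded problem, with a single marginal, that satisfies this hypothesis with $\le$ in place of $<$ and whose optimal agnostic rate is exactly $o(n^{-1/2})$.
\end{enumerate}
\end{theorem}

To describe the two sides of the threshold, call $R:(0,\infty)\to(0,1]$ \emph{regular}, with index $\alpha>0$, if it is nonincreasing and $R(2t)/R(t)\to2^{-\alpha}$ as $t\to\infty$.
For instance, $n^{-\alpha}(\log n)^{b}$ is regular after a modification on a bounded interval.
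Define
\[
\lambda_j=\sqrt{j2^j},\qquad
\Sigma(R)=\sum_{j\ge1}\lambda_jR(2^j),\qquad
R^\sharp(n)=\frac1{\sqrt n}\Bigl(1+\sum_{j\ge1:\ j2^j\le n}\lambda_jR(2^j)\Bigr).
\]
Grouping terms dyadically shows that $\Sigma(R)<\infty$ if and only if $\sum_nR(n)\sqrt{\log(n)/n}<\infty$.

\begin{theorem}
\label{thm:upper}
Suppose a totally bounded problem is realizably learnable at rate $R$.
Then it is agnostically learnable
\begin{enumerate}
\item[(i)] at rate $e^{-\psi(n)}$ for every $\psi(n)=o(n)$, if $R(n)=e^{-n}$;
\item[(ii)] at rate $R$, if $R$ is regular and $nR(n)\to0$;
\item[(iii)] at rate $o(n^{-1/2})$, if $R$ is regular and $\Sigma(R)<\infty$;
\item[(iv)] at rate $R^\sharp$, if $R$ is regular and $\Sigma(R)=\infty$.
\end{enumerate}
\end{theorem}

This contains the two upper bounds of \citet{hm} for infinite classes.
Indeed, let $\D$ consist of all marginals, and let $\cH$ satisfy their measurability condition.
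If $\cH$ has no infinite VCL tree, the problem is totally bounded \citep[Section~5]{hm} and realizably learnable at rate $1/n$.
If $\cH$ has no infinite Littlestone tree, that rate improves to $e^{-n}$ \citep{bhmvy}.
Now apply (iii) and (i).

Part (i) cannot be improved to $e^{-n}$, since no infinite class has that agnostic rate under unrestricted marginals \citep[Theorem~3]{hm}.
Our lower bounds show that the other parts cannot be improved either.

\begin{theorem}
\label{thm:lower}
Let $R$ be regular.
Among the totally bounded problems that are realizably learnable at rate $R$, there is one whose optimal agnostic rate is
\begin{enumerate}
\item[(a)] $R$;
\item[(b)] exactly $o(n^{-1/2})$, provided that $\limsup_nnR(n)>0$ and $\Sigma(R)<\infty$;
\item[(c)] $R^\sharp$, provided that $\Sigma(R)=\infty$.
\end{enumerate}
The problems in (b) and (c) have a single marginal.
\end{theorem}

Some instances of these results are listed below.
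\begin{center}
\begin{tabular}{ll}
\hline
Realizable error & Best agnostic rate that it guarantees\\
\hline
$n^{-\alpha}$, $\alpha>1$ & $n^{-\alpha}$\\
$(c+o(1))/n$, $c<1/(2e)$ & $O(1/n)$\\
$(c+o(1))/n$, $c\ge1/(2e)$ & $o(n^{-1/2})$\\
$n^{-1/2}(\log n)^{-3/2-\varepsilon}$ & $o(n^{-1/2})$\\
$n^{-1/2}(\log n)^{-3/2}$ & $n^{-1/2}\log\log n$\\
$n^{-1/2}$ & $n^{-1/2}(\log n)^{3/2}$\\
$n^{-\alpha}$, $0<\alpha<1/2$ & $(\log(n)/n)^{\alpha}$\\
\hline
\end{tabular}
\end{center}

An individual problem may do better than this guarantee.
Define its \emph{realizable exponent} as the supremum of the $a\ge0$ for which it is realizably learnable at rate $n^{-a}$, and define its \emph{agnostic exponent} in the same way.

\begin{theorem}
\label{thm:exponents}
Let $\alpha,\beta\in[0,\infty]$.
Some totally bounded problem has realizable exponent $\alpha$ and agnostic exponent $\beta$ if and only if
\[
\beta=\alpha\qquad\text{or}\qquad\tfrac12\le\beta\le\alpha\le1.
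\]
\end{theorem}

Without total boundedness, a fast realizable rate guarantees no agnostic rate at all.

\begin{proposition}
\label{prop:unbounded}
There is a problem, with a single marginal, that is realizably learnable at rate $e^{-n}$ and has the following property.
For every $\phi(n)\to0$, every algorithm has excess error at least $\phi(n)$ for infinitely many $n$ under some admissible $P$.
\end{proposition}

Sections~\ref{sec:critical} and~\ref{sec:free} treat the boundary at $1/(2en)$, and Sections~\ref{sec:divergent} and~\ref{sec:superroot} treat the integral test.
In each pair the lower bound comes first.
Section~\ref{sec:intermediate} proves Theorems~\ref{thm:lower}(a) and~\ref{thm:exponents}, and Section~\ref{sec:unbounded} proves Proposition~\ref{prop:unbounded}.

\section{Additional Definitions and Notation}
\label{sec:notation}

Let $\er_P^*$ be the smallest error rate of any classifier, and call a minimizer a \emph{Bayes classifier}.
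The \emph{margin} at $x$ is $\gamma(x)=|2P(Y=1\mid X=x)-1|$.
For any Bayes classifier $h$ and any classifier $f$,
\begin{equation}
\label{eq:margin}
\er_P(f)-\er_P^*=\E\bigl[\gamma(X)\ind[f(X)\ne h(X)]\bigr]\le P_X(f\ne h).
\end{equation}
We write $\cE_\A(n,P)=\E[\er_P(\A(S_n))]-\er_P^*$, and call $\A$ \emph{consistent} if $\cE_\A(n,P)\to0$ for every $P$.
An admissible $P$ is \emph{Bayes-realizable} if $\inf_{h\in\cH}\er_P(h)=\er_P^*$; for such $P$, the excess error equals $\cE_\A(n,P)$.
We write $P_h$ for the law of $(X,h(X))$ with $X\sim P_X$.

Let $g_1,g_2,\ldots$ be the indicators of the sets in the algebra generated by a countable base of $\X$.
By the approximation theorem for measures, $\inf_t\mu(g_t\ne h)=0$ for every marginal $\mu$ and classifier $h$.
In particular, $\inf_t\er_P(g_t)=\er_P^*$.
Note also that every problem on a countable space is totally bounded.

A regular $R$ of index $\alpha$ satisfies, for some constant $C$,
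\begin{equation}
\label{eq:regular}
R(t)=t^{-\alpha+o(1)},\qquad R(t/u)\le Cu^CR(t)\quad(t>0,\ u\ge1).
\end{equation}
For any positive sequence with $t_{k+1}\ge2t_k$, it also satisfies
\begin{equation}
\label{eq:sum}
\sum_kR(t_k)e^{-t/t_k}=O(R(t))\qquad(t\to\infty).
\end{equation}
To see this, note that for large $t$ the values $R(t_k)$ with $t_k>t$ are at most $R(t)$ and decrease geometrically.
Each remaining term is at most $C(t/t_k)^Ce^{-t/t_k}R(t)$, and these coefficients have a bounded sum.

\section{Supporting Lemmas}
\label{sec:lemmas}

The first lemma is the reduction used by \citet{hm}.
It allows a consistent algorithm to be analyzed on Bayes-realizable distributions only.

\begin{lemma}
\label{lem:bayes}
If $P$ is admissible and not Bayes-realizable, then every consistent algorithm has negative excess error for all large $n$.
If the problem is totally bounded and $P$ is Bayes-realizable, then $P$ has a Bayes classifier $h$ such that $P_h$ is realizable.
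\end{lemma}
\begin{proof}
The first claim follows from the definitions.
For the second, take $h_i\in\cH$ with $\er_P(h_i)\to\er_P^*$.
A subsequence is Cauchy in $L_1(P_X)$, and its limit is the required $h$.
\end{proof}

The next lemma selects from countably many algorithms, each of which comes with a claimed learning curve.

\begin{lemma}
\label{lem:select}
Let $\B_1,\B_2,\ldots$ be algorithms, let $F_1,F_2,\ldots:\nats\to[0,\infty)$, and let $\psi(n)=o(n)$.
Call $i$ \emph{valid} for $P$ if $\cE_{\B_i}(m,P)\le F_i(m)$ for all $m\ge1$.
There is a consistent algorithm $\B$ such that, whenever $P$ has a valid index and $i$ is the least one,
\[
\cE_\B(n,P)\le\cE_{\B_i}(\lfloor n/3\rfloor,P)+e^{-\psi(n)}\qquad\text{for all large }n.
\]
\end{lemma}
\begin{proof}
Choose integers $T=T_n\to\infty$ such that $n/T^4\ge\max\{\psi(n),\sqrt n\}$ for large $n$.
Take three disjoint parts of the sample, each of size $N=\lfloor n/3\rfloor$.

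Cut the first part into $\lfloor N/(T+1)\rfloor$ blocks of length $T+1$.
For $i,m\le T$, estimate $a_{i,m}=\E[\er_P(\B_i(S_m))]$ by training $\B_i$ on the first $m$ examples of each block and testing it on the last.
For $t\le T$, estimate $\er_P(g_t)$ on the same test examples.
Denote the estimates by $\hat a_{i,m}$ and $\hat b_t$.
Reject an index $i\le T$ if
\[
\hat a_{i,m}>\hat b_t+F_i(m)+2/T\qquad\text{for some }m,t\le T.
\]
Let $\hat\imath\le T$ be the least index that is not rejected, or $1$ if there is none.
Let $f$ be the output of $\B_{\hat\imath}$ on the second part.
On the third part, compute the empirical errors of $f,g_1,\ldots,g_T$.
Return the empirically best $g_t$ if it beats $f$ by more than $2/T$, and return $f$ otherwise.

By Hoeffding's inequality, all estimates from the first and third parts are accurate to within $1/T$, except with probability at most
\[
2(T+1)^2\exp\bigl(-2\lfloor N/(T+1)\rfloor/T^2\bigr).
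\]
For large $n$ this is at most $\exp(-\max\{\psi(n),\sqrt n\})$.
Suppose the estimates are accurate.
Then the returned classifier has error at most $\er_P(f)$, and also at most $\min_{t\le T}\er_P(g_t)+4/T$.
The latter bound gives consistency.
Moreover, no valid index is rejected.
An invalid index $i'$ has $a_{i',m}>\er_P(g_t)+F_{i'}(m)$ for some fixed $m$ and $t$, so it is rejected once $T$ is large.
Only finitely many indices precede the least valid index $i$.
Hence, for large $n$, accuracy of the estimates implies $\hat\imath=i$.
Taking expectations gives the claim.
\end{proof}

\begin{corollary}
\label{cor:select}
Fix a problem and a countable set of algorithms.
\begin{enumerate}
\item[(a)] Let $R$ be regular.
If each Bayes-realizable $P$ has an algorithm in the set with $\cE(n,P)=O(R(n))$, then the problem is agnostically learnable at rate $R$.
If this is assumed only for realizable $P$, then the problem is realizably learnable at rate $R$.
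\item[(b)] If each Bayes-realizable $P$ has an algorithm in the set with $\cE(n,P)\le e^{-\Omega(n)}$, then the problem is agnostically learnable at rate $e^{-\psi(n)}$ for every $\psi(n)=o(n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), list all pairs consisting of an algorithm and a function $CR$ with $C\in\nats$, and take $\psi(n)=\sqrt n$.
For (b), use the functions $Ce^{-m/C}$ and the given $\psi$.
Apply Lemmas~\ref{lem:select} and~\ref{lem:bayes}.
\end{proof}

The lower bounds use two standard tools.
The first is the use of Fatou's lemma to extract a single hard distribution from a prior \citep{al,bhmvy}.

\begin{lemma}
\label{lem:fatou}
Let $\theta$ be random, let $S_n\sim P_\theta^n$ given $\theta$, and let $n_1<n_2<\cdots$.
Suppose that there are numbers $b_k>0$ and losses $\ell_k(f,\theta)\in[0,1]$ with
$\er_{P_\theta}(f)-\inf_{h\in\cH}\er_{P_\theta}(h)\ge b_k\ell_k(f,\theta)$ for all $f,\theta,k$.
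If $\E[\ell_k(\A(S_{n_k}),\theta)]\ge c>0$ for all $k$, then under some $P_\theta$ the excess error of $\A$ at $n_k$ is at least $cb_k/2$ for infinitely many $k$.
\end{lemma}
\begin{proof}
The variables $\E[\ell_k(\A(S_{n_k}),\theta)\mid\theta]$ lie in $[0,1]$.
By Fatou's lemma their upper limit has expectation at least $c$, so it exceeds $c/2$ for some $\theta$.
\end{proof}

\begin{lemma}
\label{lem:testing}
Suppose that two distributions have the same marginal and differ only on a set of mass $p$, where they have the same constant margin $\gamma\le1/2$ and opposite Bayes labels.
Then the Kullback--Leibler divergence between their $n$-fold products is at most $3np\gamma^2$.
If $np\gamma^2\le1/6$, every test between the products errs with probability at least $1/4$ under the uniform prior.
\end{lemma}
\begin{proof}
The divergence is $np\gamma\ln\frac{1+\gamma}{1-\gamma}\le3np\gamma^2$.
When this is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$.
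\end{proof}

\section{Lower Bound at the Critical Constant}
\label{sec:critical}

This section proves Theorems~\ref{thm:threshold}(b) and~\ref{thm:lower}(b).
Let $\X=\{0,1,2,\ldots\}$, let $\cH$ consist of all classifiers, and let $\D=\{\mu\}$, where $\mu(\{k\})=p_k>0$ for all $k$.
Without noise, the atom $k$ is learned after about $1/p_k$ examples.
A small margin can postpone this moment as long as we wish, as in the construction of \citet[Section~8]{hm}.

\begin{lemma}
\label{lem:atoms}
For each such $\mu$ and each $\phi(n)=o(n^{-1/2})$, every algorithm has excess error at least $\phi(n)$ for infinitely many $n$ under some admissible $P$.
\end{lemma}
\begin{proof}
Choose increasing $n_k\ge1/p_k$ such that $b_k:=\sqrt{p_k/(6n_k)}\ge8\phi(n_k)$.
Give the atom $k$ the margin $\gamma_k=(6n_kp_k)^{-1/2}$ and an independent uniform Bayes label $\theta_k$.
By \eqref{eq:margin}, a mistake at $k$ costs $p_k\gamma_k=b_k$.
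By Lemma~\ref{lem:testing}, applied conditionally on the other Bayes labels, this mistake has probability at least $1/4$ at sample size $n_k$.
Apply Lemma~\ref{lem:fatou} with $\ell_k=\ind[f(k)\ne\theta_k]$.
\end{proof}

It remains to choose the masses.
In both proofs below, the matching upper bound $o(n^{-1/2})$ is Theorem~\ref{thm:upper}(iii), which is proved independently in Section~\ref{sec:superroot}.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Let $p_k=2^{-k^2}$ for $k\ge1$, so that $p_0\in(0.4,0.45)$.
Let $\A$ repeat the observed label at every point it has seen.
At all other points, it predicts the parity of the number of occurrences of the point $0$.
Given that a point $k\ge1$ is unseen, this number is binomial with success probability $p_0/(1-p_k)\in(0.4,0.9)$.
Each parity therefore has conditional probability at most $(1+0.8^n)/2$.
For every realizable $P$,
\[
n\,\E[\er_P(\A(S_n))]\le n(1-p_0)^n+\frac{1+0.8^n}2\sum_{k\ge1}np_ke^{-np_k}.
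\]
Fix $\delta\in(0,1)$.
Since $p_{k+1}/p_k\to0$, for large $n$ at most one $k$ has $np_k\in[\delta,1/\delta]$, and its term is at most $1/e$.
The other terms sum to at most $4\delta$, because $xe^{-x}\le\min\{x,1/x\}$ and $p_{k+1}\le p_k/2$.
Hence the upper limit is at most $1/(2e)$.
Lemma~\ref{lem:atoms} gives the agnostic lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Choose $c>0$ and a sequence with $t_1\ge4$, $t_{k+1}\ge2t_k$, and $t_kR(t_k)\ge c$.
Let $p_k=1/t_k$ for $k\ge1$, so that $p_0\ge1/2$.
An algorithm that repeats observed labels has realizable error at most $e^{-n/2}+c^{-1}\sum_kR(t_k)e^{-n/t_k}$.
This is $O(R(n))$ by \eqref{eq:sum}.
Now apply Lemma~\ref{lem:atoms}.
\end{proof}

\section{Below the Critical Constant, Noise Is Free}
\label{sec:free}

We next show that the example in Theorem~\ref{thm:threshold}(b) is extremal.
A learner that beats its constant can be replaced by one of countably many algorithms that ignore the labels.

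\begin{theorem}
\label{thm:decode}
For every algorithm $\A$ there is a countable set $\mathcal U$ of algorithms that ignore the training labels and have the following property.
Let $P_h$ be the law of $(X,h(X))$, for any marginal $\mu$ and classifier $h$, and let $r(n)=\cE_\A(n,P_h)$.
\begin{enumerate}
\item[(a)] If $\limsup_nnr(n)<1/(2e)$, then some $\U\in\mathcal U$ has $\cE_\U(n,P_h)=O(1/n)$.
\item[(b)] If $r(n)=O(R(n))$, where $R$ is regular and $nR(n)\to0$, then some $\U\in\mathcal U$ has $\cE_\U(n,P_h)=O(R(n))$.
\item[(c)] If $r(n)\le e^{-\Omega(n)}$, then some $\U\in\mathcal U$ has $\cE_\U(n,P_h)\le e^{-\Omega(n)}$.
\end{enumerate}
\end{theorem}

\paragraph{Sketch:}
Consider two labelings of $N$ points that differ in exactly $k$ places.
A random subsample of size about $N/k$ misses those places with probability about $1/e$.
When it does, $\A$ receives the same input under both labelings, and so makes at least $k$ mistakes on the two together.
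One of the labelings therefore incurs about $k/(2e)$ mistakes or more on average.
The true labeling incurs fewer, except with probability exponentially small in $k$.
This gives a test for each distance $k$, and together the tests locate the true labeling within a Hamming ball of radius proportional to $N$.

\subsection{The Decoder}

The set $\mathcal U$ has one algorithm $\U_{g,b}$ for each $g\in\{g_1,g_2,\ldots\}$ and each integer $b\ge1$.
Its input consists of training points $x_1,\ldots,x_n$ and a test point $x_N$, where $N=n+1$.
Let $K=\lfloor N/(6b)\rfloor$.
For $1\le k\le K$, let $m_k=\lfloor(N-k+1)/(k+1)\rfloor$.
Since $(k+1)m_k\ge N-2k+1$ and $k\le N/(6b)$, we have
\begin{equation}
\label{eq:mk}
b\le\frac N{3k}\le m_k\le\frac Nk,\qquad\frac{N-m_k}k\le m_k+2.
\end{equation}

Let $y\in\{0,1\}^N$, and let $I$ be an ordered tuple of distinct indices.
Train $\A$ on $(x_i,y_i)_{i\in I}$, and let $W_I(y)$ be the number of indices $i\notin I$ at which its prediction for $x_i$ differs from $y_i$.
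Define
\[
T_k(y)=\avg_{I:\,|I|=m_k}\min\Bigl\{1,\frac{W_I(y)}k\Bigr\}.
\]
Let $\kappa(y)$ be the largest $k\in\{1,\ldots,K\}$ with $T_k(y)>1/(2e)$, or $0$ if there is none.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm $\U_{g,b}$.}\\
1. Let $B\subseteq\{0,1\}^N$ be the Hamming ball of radius $K/2$ around $(g(x_1),\ldots,g(x_N))$.\\
2. Let $M$ be the set of minimizers of $\kappa$ in $B$.\\
3. Let $\hat y$ be the coordinatewise majority of $M$, with ties set to $0$. Predict $\hat y_N$.
\end{minipage}}
\end{center}
The prediction is a function of finitely many evaluations of $\A$ and $g$, so it is universally measurable.

\begin{lemma}
\label{lem:separate}
If $y$ and $y'$ are at Hamming distance $k\le K$, then $k\le\max\{\kappa(y),\kappa(y')\}$.
\end{lemma}
\begin{proof}
Assume $k\ge1$, and let $D$ be the set of indices where $y$ and $y'$ differ.
If $I$ avoids $D$, the two training sequences coincide.
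The common prediction at each $i\in D$ is then wrong for one of the two labelings, so $W_I(y)+W_I(y')\ge k$.
Such an $I$ contributes at least $1$ to the sum of the two truncated counts.
Therefore
\[
T_k(y)+T_k(y')\ge\prod_{i=0}^{k-1}\Bigl(1-\frac{m_k}{N-i}\Bigr)\ge\Bigl(1-\frac1{k+1}\Bigr)^k>\frac1e,
\]
and one of the two terms exceeds $1/(2e)$.
\end{proof}

Now let $X_1,\ldots,X_N$ be i.i.d.\ with law $\mu$, and let $y^*=(h(X_1),\ldots,h(X_N))$.
Put
\[
\rho(m)=(m+2)r(m),\qquad q_k=\Prob\bigl(T_k(y^*)>1/(2e)\bigr).
\]
We have no information about $\A$ beyond its expected error.
The truncation in $T_k$ nevertheless yields exponential concentration.

\begin{lemma}
\label{lem:tail}
Let $1\le k\le K$, $a>0$, and $\tau=(e^a-1)/a$. Then
\[
q_k\le2e\rho(m_k)\qquad\text{and}\qquad
q_k\le2\exp\Bigl(-\frac{ak}2\Bigl(\frac1{2e}-\tau^2\rho(m_k)\Bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
Write $m=m_k$ and $W_I=W_I(y^*)$.
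Let $\epsilon_I$ be the error under $P_h$ of the classifier trained on $I$, and let $u_I=(N-m)\epsilon_I/k$.
Given $(X_i)_{i\in I}$, the count $W_I$ is binomial with mean $ku_I$.
By \eqref{eq:mk}, $\E[u_I]\le\rho(m)$, so the first bound follows from Markov's inequality.

For the second bound, note that $kT_k(y^*)\le U+V$, where
\[
U=k\avg_I\min\{1,\tau u_I\},\qquad V=\avg_I\,(W_I-\tau ku_I)_+.
\]
The conditional expectation of $e^{aW_I}$ is at most $e^{(e^a-1)ku_I}=e^{a\tau ku_I}$.
Together with Jensen's inequality and $e^{ax_+}\le1+e^{ax}$, this gives $\E[e^{aV}]\le2$.

To treat $U$, we use the representation of U-statistics due to \citet{hoeffding}.
Since $km\le N$, each permutation of the $N$ indices begins with $k$ disjoint tuples $I_1,\ldots,I_k$ of length $m$.
The variable $U$ is the average over permutations of $\sum_{l\le k}\min\{1,\tau u_{I_l}\}$.
Each such sum has independent terms in $[0,1]$, with means at most $\tau\rho(m)$.
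By Jensen's inequality,
\[
\E[e^{aU}]\le\exp\bigl(k(e^a-1)\tau\rho(m)\bigr)=\exp\bigl(ak\tau^2\rho(m)\bigr).
\]
The Cauchy--Schwarz inequality now gives $\E[e^{akT_k(y^*)/2}]\le\sqrt2\,e^{ak\tau^2\rho(m)/2}$.
Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decode}: Learning Without Labels}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
We specify $b$ in each case below, and then take $g$ with $\mu(g\ne h)\le1/(30b)$.
For $N\ge30b$ we have $K/2\ge N/(15b)$, so a Chernoff bound gives $\Prob(y^*\notin B)\le e^{-N/(90b)}$.

Suppose $y^*\in B$.
Each $y\in M$ is within distance $K$ of $y^*$ and has $\kappa(y)\le\kappa(y^*)$.
By Lemma~\ref{lem:separate}, it is within distance $\kappa(y^*)$ of $y^*$.
Hence the majority $\hat y$ is within distance $2\kappa(y^*)$ of $y^*$.
Permuting the $N$ points permutes the coordinates of $\hat y$ in the same way, so all coordinates have the same probability of being wrong.
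It follows that
\begin{equation}
\label{eq:decode}
\cE_{\U_{g,b}}(n,P_h)\le\frac2N\sum_{k=1}^Kkq_k+e^{-N/(90b)}.
\end{equation}

(a) Choose $\rho_0<1/(2e)$ and $b$ such that $\rho(m)\le\rho_0$ for all $m\ge b$.
Since $\tau\to1$ as $a\to0$, some $a>0$ has $\tau^2\rho_0<1/(2e)$.
Lemma~\ref{lem:tail} gives $q_k\le2e^{-ck}$, with $c>0$ independent of $N$ and $k$.
The sum in \eqref{eq:decode} is therefore bounded.

(b) Choose $b$ such that $\rho(m)\le10^{-5}$ for all $m\ge b$.
If $\rho(m_k)=0$, then $q_k=0$.
Otherwise take $a=\frac13\ln(1/\rho(m_k))$.
Since $\tau\le e^a$, we have $\tau^2\rho(m_k)\le\rho(m_k)^{1/3}<0.03$.
As $1/(2e)>0.18$, Lemma~\ref{lem:tail} gives
\begin{equation}
\label{eq:power}
q_k\le2\rho(m_k)^{k/40}.
\end{equation}
Use \eqref{eq:power} for $k\ge80$, and the first bound of Lemma~\ref{lem:tail} for $k<80$.
This yields $q_k\le C_1\rho(m_k)10^{-k/16}$ for all $k$, with a universal constant $C_1$.
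By \eqref{eq:mk} and \eqref{eq:regular}, $\rho(m_k)\le C_2Nk^{C_2}R(N)$, with $C_2$ independent of $N$ and $k$.
Thus \eqref{eq:decode} is $O(R(N))$.

(c) Choose $c>0$ and $b$ such that $\rho(m)\le\min\{10^{-5},e^{-cm}\}$ for all $m\ge b$.
By \eqref{eq:power} and \eqref{eq:mk}, $q_k\le2e^{-ckm_k/40}\le2e^{-cN/120}$.
Thus \eqref{eq:decode} is exponentially small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a) and Theorem~\ref{thm:upper}(i)--(ii)]
Apply Theorem~\ref{thm:decode} to the realizable learner.
Let $P$ be Bayes-realizable, and take $h$ from Lemma~\ref{lem:bayes}.
An algorithm $\U\in\mathcal U$ ignores the labels, so its output has the same law under $P$ and $P_h$.
By \eqref{eq:margin}, $\cE_\U(n,P)\le\cE_\U(n,P_h)$.
Corollary~\ref{cor:select} now gives all three claims.
\end{proof}

\section{A Divergent Series Rules Out Super-Root Rates}
\label{sec:divergent}

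We turn to the second boundary, beginning with Theorem~\ref{thm:lower}(c).
The target hides one positive point in each of many large groups.
Without noise, one sighting of that point identifies it.
With noise, it must be distinguished from every other point in its group, which costs a logarithmic factor, as in the minimax bounds of \citet{mn}.
We choose the margins so that points of many different masses are difficult at the same sample size.
Their costs then add up to $R^\sharp$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Since $\Sigma(R)=\infty$, the index $\alpha$ is at most $1/2$.
For each $j>j_0$, let level $j$ consist of $s_j=\lceil2^jR(2^j)\rceil$ disjoint groups, each with $t_j=\lceil2^{\alpha j/2}\rceil$ points of mass $2^{-j}$.
By \eqref{eq:regular}, the total mass of level $j$ is $2^{-\alpha j/2+o(j)}$.
Take $j_0$ so large that these masses sum to less than $1$, and that $t_j\ge16$ and $2^jR(2^j)\ge1$ for all $j>j_0$.
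Put the remaining mass on one extra point.
Let $\cH$ consist of the classifiers that vanish at the extra point and have exactly one positive point in each group.

This class is closed in $L_1$ of the marginal.
An algorithm that predicts $1$ only where it has seen the label $1$ has realizable error at most $\sum_j2R(2^j)e^{-n/2^j}$.
This is $O(R(n))$ by \eqref{eq:sum}.

For the lower bound, divergence of $\Sigma(R)$ lets us choose $j_0<j_1<j_2<\cdots$ such that, with $n_k=j_k2^{j_k}$,
\[
\sum_{j_{k-1}<j\le j_k}\lambda_jR(2^j)\ge\tfrac12\sqrt{n_k}\,R^\sharp(n_k).
\]
Let $a=\sqrt\alpha/10$.
For $j_{k-1}<j\le j_k$, give all points of level $j$ the margin $\gamma_j=a\lambda_j/\sqrt{n_k}\le a$.
Choose the Bayes classifier from $\cH$ by selecting the positive points independently and uniformly.
Label the extra point $0$.

Fix a group at a level $j\in(j_{k-1},j_k]$, and condition on the choices in all other groups.
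By Lemma~\ref{lem:testing}, any two choices in this group give laws of $S_{n_k}$ with divergence at most
\[
6n_k2^{-j}\gamma_j^2=0.06\,\alpha j\le\tfrac14\ln t_j.
\]
Fano's inequality says that any guess among $t$ equally likely laws, with pairwise divergences at most $d$, errs with probability at least $1-(d+\ln2)/\ln t$.
Hence, with probability at least $1/2$, the learner disagrees with the Bayes classifier somewhere in the group.
This costs at least $2^{-j}\gamma_j$.
Summed over the groups of these levels, the costs are
\[
b_k:=\sum_{j_{k-1}<j\le j_k}s_j2^{-j}\gamma_j\ge\frac a2R^\sharp(n_k).
\]
Let $\ell_k$ be the cost-weighted fraction of these groups that contain a disagreement.
Lemma~\ref{lem:fatou} gives a distribution with excess error at least $(a/8)R^\sharp(n_k)$ for infinitely many $k$.
The matching upper bound is Theorem~\ref{thm:upper}(iv), which we prove next.
\end{proof}

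\section{Super-Root Rates from a Realizable Learner}
\label{sec:superroot}

For $n\ge2$, let $J_n$ be the largest $j$ with $\lambda_j\le\sqrt n$.
The algorithm in the following theorem depends only on $\A$.
It does not need to know the class, the marginal, or the realizable rate.

\begin{theorem}
\label{thm:chain}
For every algorithm $\A$ there is an algorithm $\B$ with the following property.
Let $P$ be any distribution, let $h$ be a Bayes classifier of $P$, and let $r_j=\cE_\A(2^j,P_h)$ for $j\ge1$.
\begin{enumerate}
\item[(a)] For $n\ge2$ and $m\in\{2n,2n+1\}$, and a universal constant $C$,
\[
\cE_\B(m,P)\le\frac C{\sqrt n}\Bigl(1+\sum_{j=1}^{J_n}\lambda_jr_j\Bigr).
\]
\item[(b)] If $\sum_j\lambda_jr_j<\infty$, then $\cE_\B(n,P)=o(n^{-1/2})$.
\end{enumerate}
\end{theorem}

\paragraph{Sketch:}
The labelings of longer and longer prefixes of an unlabeled sequence form a tree, and $\A$ attaches a classifier to each node.
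We charge each edge for the change in the classifier and for the length of its description.
The algorithm minimizes the empirical error plus the charges along the path.
Comparing its choice with the branch labeled by $h$ gives (a).
For (b), we compare it with a \emph{limit point of the possible choices}.
This limit branch is again Bayes optimal, and it shares a long initial segment with the chosen path.
Both the charges and the noise on that segment cancel, leaving only the tail of a convergent series.

\subsection{The Algorithm and a Basic Inequality}

We will use the following elementary bounds, valid for $j\ge1$:
\begin{equation}
\label{eq:lambda}
\sqrt2\,\lambda_j\le\lambda_{j+1}\le2\lambda_j,\qquad\sum_{i\ge j}\frac1{\lambda_i}\le\frac4{\lambda_j}.
\end{equation}
Split the data into $n$ unlabeled points $Z_1,\ldots,Z_n$ and an independent labeled sample of size $n$, with empirical measure $P_n$.
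For the analysis, regard the $Z_t$ as a prefix of one infinite i.i.d.\ sequence $Z$, shared by all $n$ and independent of the labeled samples.

The root of the tree is the empty string, and its classifier is identically $0$.
The nodes of depth $j\ge1$ are the strings $v\in\{0,1\}^{2^j}$, with classifiers $f_v=\A((Z_t,v_t)_{t\le2^j})$.
Ancestors are prefixes.
Write $v^-$ for the parent of $v$, and $v|i$ for the ancestor at depth $i$ of a node or infinite branch $v$.

Let $v$ have depth $j\ge1$.
Let $k(v)$ be the number of positions $t$ of $v$, beyond those of $v^-$, at which $v_t\ne f_{v^-}(Z_t)$.
Define
\[
L(v)=\sum_{i=1}^j\bigl(i\,k(v|i)+2\bigr).
\]
The sum of $e^{-jk(v)-2}$ over the children of a node of depth $j-1$ is at most $e^{-2}(1+e^{-j})^{2^j}\le e^{-1}$.
Therefore
\begin{equation}
\label{eq:kraft}
\sum_{v\ne\text{root}}e^{-L(v)}\le\sum_{j\ge1}e^{-j}<1.
\end{equation}
Let $\xi_v(x,y)=\ind[f_v(x)\ne y]-\ind[f_{v^-}(x)\ne y]$.
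Writing $P\xi$ and $P_n\xi$ for means, define the population and empirical charges
\[
\pi(v)=\lambda_jP|\xi_v|+\frac{L(v)}{\lambda_j},\qquad
\hat\pi(v)=2\lambda_jP_n|\xi_v|+\frac{5L(v)}{\lambda_j}.
\]

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm $\B$.}
Let $J=J_n$.
Return $f_{\hat v}$, where $\hat v$ is the lexicographically first node of depth $J$ that minimizes
$\sum_{j=1}^J\bigl(\sqrt n\,P_n\xi_{v|j}+\hat\pi(v|j)\bigr)$.
\end{minipage}}
\end{center}
This uses only $2^J\le n$ unlabeled points, and finitely many evaluations of $\A$.

Let $\ex(v)=\er_P(f_v)-\er_P^*\ge0$.
For a node or branch $v$, let $\Gamma_i(v)$ be the sum of $\pi(v|j)$ over its depths $j>i$.
These quantities depend on $Z$ but not on $n$.
Since $\ex(v)-\ex(v^-)=P\xi_v$, every node $v$ of depth at least $i$ satisfies
\begin{equation}
\label{eq:lipschitz}
|\ex(v)-\ex(v|i)|\le\Gamma_i(v)/\lambda_{i+1}.
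\end{equation}

\begin{lemma}
\label{lem:basic}
There is a random variable $\zeta_n\ge0$, with $\Prob(\zeta_n>s\mid Z)\le2e^{-s}$ for all $s\ge0$, such that the following holds.
For every $0\le i\le J$ and every node $w$ of depth $J$ with $w|i=\hat v|i$,
\[
\sqrt n\,\ex(\hat v)+\Gamma_i(\hat v)\le\sqrt n\,\ex(w)+25\,\Gamma_i(w)+96\,\zeta_n/\lambda_{i+1}.
\]
\end{lemma}
\begin{proof}
Condition on $Z$.
If $|\varphi|\le1/2$, then $e^{-\varphi-\varphi^2}\le1-\varphi$, and so $Pe^{-\varphi-\varphi^2}\le e^{-P\varphi}$.
By Markov's inequality, with probability at least $1-e^{-u}$,
\begin{equation}
\label{eq:deviation}
P\varphi\le P_n\varphi+P_n\varphi^2+u/n.
\end{equation}
For a node $v$ of depth $1\le j\le J$, put $t=\lambda_j/\sqrt n\le1$ and $\xi=\xi_v$, and consider
\[
\varphi_1=\frac{t\xi+t^2|\xi|}4,\qquad\varphi_2=-\frac{t\xi+4t^2|\xi|}{20}.
\]
These satisfy $\varphi_1^2\le t^2|\xi|/4$ and $\varphi_2^2\le t^2|\xi|/16$.
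Let $\zeta_n$ be the least $s\ge0$ such that \eqref{eq:deviation} holds with $u=L(v)+s$, for both functions and all these nodes.
Its tail bound follows from \eqref{eq:kraft}.
Multiplying the two inequalities by $4\sqrt n/t$ and $20\sqrt n/t$, respectively, gives
\begin{align*}
\sqrt n\,P\xi+\lambda_jP|\xi|&\le\sqrt n\,P_n\xi+2\lambda_jP_n|\xi|+4(L(v)+\zeta_n)/\lambda_j,\\
\sqrt n\,P_n\xi+2\lambda_jP_n|\xi|&\le\sqrt n\,P\xi+4\lambda_jP|\xi|+20(L(v)+\zeta_n)/\lambda_j.
\end{align*}
Consequently,
\[
\sqrt n\,P\xi_v+\pi(v)-\frac{4\zeta_n}{\lambda_j}
\ \le\ \sqrt n\,P_n\xi_v+\hat\pi(v)
\ \le\ \sqrt n\,P\xi_v+25\pi(v)+\frac{20\zeta_n}{\lambda_j}.
\]
The objective at $\hat v$ is at most the objective at $w$, and their first $i$ terms coincide.
Apply the lower bound to the remaining terms of $\hat v$, and the upper bound to those of $w$.
The terms $P\xi$ telescope, and \eqref{eq:lambda} bounds the terms involving $\zeta_n$.
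\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}: $o(n^{-1/2})$ Rates}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
(a) Let $w^*=(h(Z_1),h(Z_2),\ldots)$, and set $r_0=1$.
For $j\ge1$,
\[
\E[\ex(w^*|j)]\le r_j,\qquad
\E\bigl[P|\xi_{w^*|j}|\bigr]\le r_j+r_{j-1},\qquad
\E[k(w^*|j)]\le2^jr_{j-1}.
\]
The first bound is \eqref{eq:margin}, and the second is the triangle inequality through $h$.
The third holds because the new points at depth $j$ are independent of the classifier at depth $j-1$.
Exchanging the order of summation in the terms $L/\lambda_j$ and using \eqref{eq:lambda}, we obtain
\begin{equation}
\label{eq:truebranch}
\E[\Gamma_0(w^*|J)]\le\sum_{j=1}^J\Bigl(\lambda_j(r_j+r_{j-1})+\frac4{\lambda_j}\bigl(j2^jr_{j-1}+2\bigr)\Bigr)
\le C'\Bigl(1+\sum_{j=1}^J\lambda_jr_j\Bigr)
\end{equation}
for a universal $C'$.
Also $\sqrt n\,r_J\le2\lambda_Jr_J$ and $\E[\zeta_n]\le2$.
Take expectations in Lemma~\ref{lem:basic} with $i=0$ and $w=w^*|J$.

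(b) Call an infinite branch $w$ \emph{optimal} if $\Gamma_0(w)<\infty$ and $\ex(w|j)\to0$.
By \eqref{eq:truebranch}, $\E[\Gamma_0(w^*)]<\infty$.
Since also $\sum_j\E[\ex(w^*|j)]<\infty$, the branch $w^*$ is almost surely optimal.

For an optimal $w$, apply \eqref{eq:lipschitz} to $w|j$ with $i=J$, and let $j\to\infty$.
Since $\lambda_{J+1}>\sqrt n$, this gives $\sqrt n\,\ex(w|J)\le\Gamma_J(w)$.
By Lemma~\ref{lem:basic}, on the event $\zeta_n\le s$ the node $v=\hat v$ therefore satisfies
\begin{equation}
\label{eq:star}
\sqrt n\,\ex(v)+\Gamma_i(v)\le25\,\Gamma_i(w)+\frac{96s}{\lambda_{i+1}}
\quad\text{for all }i\le J_n\text{ and all optimal }w\text{ through }v|i.
\end{equation}

Fix $s$, and fix a sequence $Z$ for which $w^*$ is optimal.
We claim that $\sqrt n\,\ex(v)\to0$ uniformly over the nodes $v$ of depth $J_n$ that satisfy \eqref{eq:star}.
Otherwise, there are $\varepsilon>0$ and such nodes $v_n$, for infinitely many $n$, with $\sqrt n\,\ex(v_n)\ge\varepsilon$.
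The tree is finitely branching, so along a further subsequence the $v_n$ converge to a branch $w$.
That is, for each $i$ we eventually have $v_n|i=w|i$.

Let $G=25\,\Gamma_0(w^*)+96s$.
Applying \eqref{eq:star} with $i=0$ and the branch $w^*$ gives $\Gamma_0(v_n)\le G$ and $\ex(v_n)\le G/\sqrt n$.
The first bound implies $\Gamma_0(w)\le G$.
By \eqref{eq:lipschitz}, for each $i$ and all large $n$ in the subsequence,
\[
\ex(w|i)=\ex(v_n|i)\le G/\sqrt n+G/\lambda_{i+1}.
\]
Hence $\ex(w|i)\le G/\lambda_{i+1}$, and $w$ is optimal.
We may now use $w$ itself in \eqref{eq:star}, which gives
\[
\varepsilon\le25\,\Gamma_i(w)+96s/\lambda_{i+1}\qquad\text{for every }i.
\]
The right side tends to $0$ as $i\to\infty$.
This contradiction proves the claim.

Since $\Prob(\zeta_n>s\mid Z)\le2e^{-s}$ and $s$ is arbitrary, $\sqrt n\,\ex(\hat v)\to0$ in probability.
By \eqref{eq:star}, these variables are bounded by $25\,\Gamma_0(w^*)+96\zeta_n$, which is a uniformly integrable sequence.
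Their expectations therefore tend to $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)--(iv)]
Apply Theorem~\ref{thm:chain} to the realizable learner.
Make the result consistent by Lemma~\ref{lem:select}, with every $\B_i=\B$, every $F_i\equiv1$, and $\psi(n)=\sqrt n$.
By Lemma~\ref{lem:bayes}, it suffices to consider $P$ with a Bayes classifier $h$ for which $P_h$ is realizable.
Then $r_j=O(R(2^j))$ by \eqref{eq:regular}.
Part (b) of Theorem~\ref{thm:chain} gives (iii).
Part (a) gives (iv), since $\sqrt n\,R^\sharp(n)$ is nondecreasing.
\end{proof}

\section{Intermediate Rates}
\label{sec:intermediate}

This section proves Theorems~\ref{thm:lower}(a) and~\ref{thm:exponents}.
In Lemma~\ref{lem:atoms}, noise could postpone the discovery of a label indefinitely.
We now limit the delay by adding rare \emph{hint} points, whose identities reveal the labels.
Marginals that carry information about the target are a standard device in semi-supervised learning \citep[see, e.g.,][]{gbbgtu}.

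\paragraph{The construction:}
Fix a regular $R$ and integers $m_k\le n_k$.
Put
\[
q_k=R(m_k),\qquad s_k=\lceil m_kq_k\rceil,\qquad p_k=q_k/s_k\le1/m_k.
\]
We take the $m_k$ to grow so fast that $m_1\ge10$, $q_1\le1/2$, $m_{k+1}\ge2n_k$, and $q_{k+1}\le1/n_k$.

Let $\theta=(\theta_1,\theta_2,\ldots)$ range over the sequences with $\theta_k\in\{0,1\}^{s_k}$.
The countable space $\X$ consists of distinct \emph{query points} $x(\theta_{<k},i)$ for $i\le s_k$, \emph{hints} $z(\theta_{\le k})$, and one extra point.
We say that these query points and hints have level $k$.
The concept $h_\theta$ equals $\theta_k^i$ at $x(\theta_{<k},i)$, for all $k$ and $i$, and vanishes everywhere else.
The marginal $\mu_\theta$ gives mass $p_k$ to each $x(\theta_{<k},i)$, mass $1/n_k$ to $z(\theta_{\le k})$, and the remainder to the extra point.
Let $\cH=\{h_\theta\}$ and $\D=\{\mu_\theta\}$.

Call the hints of levels at least $k$, and the query points of levels greater than $k$, \emph{$k$-revealing}.
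Their total mass does not depend on $\theta$ and is at most $4/n_k<1/2$.
In particular, the mass left for the extra point is positive.

\begin{lemma}
\label{lem:hint-upper}
There is a countable set of algorithms such that, for each Bayes-realizable $P$, one of them has
\[
\cE(n,P)\le\sum_ks_k\min\{p_k,\sqrt{p_k/n}\}\,e^{-n/n_k}\qquad\text{for all }n.
\]
If $P$ is realizable, the same algorithm also has $\cE(n,P)\le\sum_kq_ke^{-np_k/2}$.
\end{lemma}
\begin{proof}
Let $P_X=\mu_\theta$.
Suppose $\theta'$ first differs from $\theta$ at level $k$.
On the support of $\mu_\theta$, the concept $h_{\theta'}$ agrees with $h_\theta$ before level $k$ and vanishes after it.
Up to null sets, the closure of $\cH$ therefore consists of $h_\theta$ and of finitely supported classifiers.
Include in our set a constant algorithm for each of the countably many finitely supported classifiers.
By Lemma~\ref{lem:bayes}, it remains to treat the case where $h_\theta$ is a Bayes classifier.

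For this case, use the following algorithm.
At a query point $x(u,i)$, predict $v^i$ if the sample contains a hint $z(u,v)$ of the same level, using the first such hint.
Otherwise predict the majority of the labels observed at that point, with ties set to $0$.
At all other points, predict $0$.

Consider a query point of level $k$ in the support, with margin $\gamma$.
A mistake requires that its hint is absent, and that the wrong label is seen there at least as often as the right one.
For $a\ge1$, give an example weight $0$ if it is the hint, weight $a$ if it is this point with the wrong label, weight $1/a$ if it is this point with the right label, and weight $1$ otherwise.
A mistake forces the product of the weights to be at least $1$.
Markov's inequality, optimized over $a$, bounds its probability by
\[
\Bigl(1-\frac1{n_k}-p_k+p_k\sqrt{1-\gamma^2}\Bigr)^n\le e^{-n/n_k}e^{-np_k\gamma^2/2}.
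\]
The mistake costs $p_k\gamma$, and $p_k\gamma e^{-np_k\gamma^2/2}\le\min\{p_k,\sqrt{p_k/n}\}$.
Summing gives the first bound.
The second follows by taking $\gamma=1$.
\end{proof}

\begin{lemma}
\label{lem:hint-lower}
There is a universal $c>0$ such that the following hold for every algorithm.
\begin{enumerate}
\item[(a)] Under some realizable $P$, its expected error at $m_k$ is at least $cq_k$ for infinitely many $k$.
\item[(b)] If $p_k\ge1/(2m_k)$ for all $k$, then under some admissible $P$ its excess error at $n_k$ is at least $cs_k\sqrt{p_k/n_k}$ for infinitely many $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all bits of $\theta$ independently and uniformly.
Use the marginal $\mu_\theta$ and the Bayes classifier $h_\theta$.
Let $\ell_k(f,\theta)$ be the fraction of $i\le s_k$ with $f(x(\theta_{<k},i))\ne\theta_k^i$.

(a) Use noiseless labels.
With probability at least $(1-5/m_k)^{m_k}\ge4^{-5}$, a sample of size $m_k$ contains neither $x(\theta_{<k},i)$ nor a $k$-revealing point.
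On this event, $\theta_k^i$ is uniform given the sample and $\theta_{<k}$.
Thus $\E[\ell_k]\ge4^{-5}/2$, and Lemma~\ref{lem:fatou} applies with $b_k=q_k$.

(b) Give the query points of level $k$ the margin $\gamma_k=(12n_kp_k)^{-1/2}<1/2$, and label the hints and the extra point $0$.
With probability at least $4^{-4}$, not depending on $\theta$, a sample of size $n_k$ contains no $k$-revealing point.
Given this event, the sample is i.i.d.\ from a law that depends only on $\theta_{\le k}$.
In that law, $\theta_k^i$ affects only the label of one point, whose mass is at most $2p_k$.
Lemma~\ref{lem:testing}, applied conditionally on the other bits, gives $\E[\ell_k]\ge4^{-5}$.
Apply Lemma~\ref{lem:fatou} with $b_k=q_k\gamma_k=s_k\sqrt{p_k/(12n_k)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $n_k=m_k$.
The first bound of Lemma~\ref{lem:hint-upper} is at most $\sum_kR(m_k)e^{-n/m_k}=O(R(n))$.
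By Corollary~\ref{cor:select} and Lemma~\ref{lem:hint-lower}(a), $R$ is the optimal rate in both the realizable and the agnostic sense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
Every problem has $\beta\le\alpha$.
Theorem~\ref{thm:upper}(iv) gives $\beta\ge\min\{\alpha,1/2\}$, and Theorem~\ref{thm:upper}(ii) gives $\beta=\alpha$ when $\alpha>1$.
This proves necessity.

The preceding proof realizes every pair with $0<\alpha=\beta<\infty$.
A class with one concept realizes $(\infty,\infty)$.
The class of all classifiers on $\nats$, with unrestricted marginals, requires arbitrarily slow realizable rates \citep{bhmvy}, and so realizes $(0,0)$.

Now let $1/2\le\beta<\alpha\le1$, and use the construction with $R(n)=n^{-\alpha}$.
Then $m_kq_k\ge1$, so $1/(2m_k)\le p_k\le1/m_k$ and
\[
s_k\sqrt{p_k}=q_k/\sqrt{p_k}=\Theta\bigl(m_k^{1/2-\alpha}\bigr).
\]
By \eqref{eq:sum}, the second bound of Lemma~\ref{lem:hint-upper} is $O(n^{-\alpha})$.
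Corollary~\ref{cor:select} and Lemma~\ref{lem:hint-lower}(a) show that the optimal realizable rate is $n^{-\alpha}$, for any choice of the $n_k$.

If $\beta>1/2$, take $n_k=\lceil m_k^{(\alpha-1/2)/(\beta-1/2)}\rceil$, so that $s_k\sqrt{p_k}=\Theta(n_k^{1/2-\beta})$.
By \eqref{eq:sum}, the first bound of Lemma~\ref{lem:hint-upper} is
\[
O\Bigl(n^{-1/2}\sum_kn_k^{1/2-\beta}e^{-n/n_k}\Bigr)=O(n^{-\beta}).
\]
Corollary~\ref{cor:select} and Lemma~\ref{lem:hint-lower}(b) show that the optimal agnostic rate is $n^{-\beta}$.

If $\beta=1/2$, take $n_k=m_k^k$.
Lemma~\ref{lem:hint-lower}(b) gives a lower bound $n_k^{-1/2-o(1)}$, and Theorem~\ref{thm:upper}(iii) gives the upper bound.
\end{proof}

\section{Total Boundedness Cannot Be Dropped}
\label{sec:unbounded}

In our last example, each concept writes its own index on half of the space, and noise erases that half.
\citet{hklm} use a related encoding, in an infinite label space, to separate realizable from agnostic uniform learning.
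For universal rates, binary labels and one marginal suffice.

\begin{proof}[Proof of Proposition~\ref{prop:unbounded}]
Let $\mu$ be uniform on $\X=[0,2]$.
Let $h_t$ equal $g_t$ on $[0,1)$, and let $h_t(x)$ be the $t$-th binary digit of $x-1$ on $[1,2]$.
Let $\cH=\{h_1,h_2,\ldots\}$ and $\D=\{\mu\}$.

Distinct concepts disagree on a set of mass at least $1/4$.
Thus every realizable distribution is labeled by some $h_t$.
The algorithm that returns the first concept consistent with the sample has expected error at most $t(3/4)^n$.

Now let the labels be fair coin flips on $[1,2]$, and let them be given by a Borel function $f$ on $[0,1)$.
Density of the $g_t$ makes this distribution Bayes-realizable.
The excess error of a classifier is the mass of its disagreement with $f$ on $[0,1)$.
Partition $[0,1)$ into intervals of mass $b_k=2^{-k-1}$, for $k\ge1$, and choose increasing $n_k$ with $\phi(n_k)\le b_k/8$.
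Cut the $k$-th interval into $n_k$ equal pieces, and let $f$ take an independent uniform value on each piece.
At sample size $n_k$, each of these pieces is unseen with probability at least $3/4$.
The expected fraction of the $k$-th interval that is misclassified is therefore at least $3/8$.
Lemma~\ref{lem:fatou} completes the proof.
\end{proof}

\section{Conclusions and Future Directions}
\label{sec:conclusions}

The two upper bounds of \citet{hm} are consequences of the realizable learning curve and total boundedness alone, and each has an exact limit.
Noise is free for polynomial rates below $1/(2en)$, and can cost nearly a square root at that point.
The rate $o(n^{-1/2})$ is guaranteed exactly as long as $\sum_nR(n)\sqrt{\log(n)/n}$ converges.

We leave two questions open.
The first concerns the critical window: which agnostic rate is guaranteed by a realizable error of $(\frac1{2e}-\delta_n)/n$, when $\delta_n$ decreases to $0$?
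The second is to find a structure in $(\cH,\D)$ that determines the agnostic exponent within the triangle of Theorem~\ref{thm:exponents}.
The examples in Section~\ref{sec:intermediate} suggest that it should measure how quickly unlabeled data reveal the target.

\begin{thebibliography}{99}

\bibitem[Antos and Lugosi(1998)]{al}
A.~Antos and G.~Lugosi.
Strong minimax lower bounds for learning.
\emph{Machine Learning}, 30:31--56, 1998.

\bibitem[Audibert and Bousquet(2007)]{ab}
J.-Y. Audibert and O.~Bousquet.
Combining PAC-Bayesian and generic chaining bounds.
\emph{Journal of Machine Learning Research}, 8:863--889, 2007.

\bibitem[Ben-David et~al.(2009)]{bps}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning.
In \emph{Conference on Learning Theory}, 2009.

\bibitem[Benedek and Itai(1991)]{bi}
G.~M. Benedek and A.~Itai.
Learnability with respect to fixed distributions.
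\emph{Theoretical Computer Science}, 86(2):377--389, 1991.

\bibitem[Bousquet et~al.(2021)]{bhmvy}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff.
A theory of universal learning.
In \emph{ACM Symposium on Theory of Computing}, 2021.

\bibitem[Bousquet et~al.(2023)]{bhmst}
O.~Bousquet, S.~Hanneke, S.~Moran, J.~Shafer, and I.~Tolstikhin.
Fine-grained distribution-dependent learning curves.
In \emph{Conference on Learning Theory}, 2023.

\bibitem[Dembo and Peres(1994)]{dp}
A.~Dembo and Y.~Peres.
A topological criterion for hypothesis testing.
\emph{The Annals of Statistics}, 22(1):106--117, 1994.

\bibitem[Devale et~al.(2026)]{dhs}
T.~Devale, S.~Hanneke, and A.~Shaeiri.
Agnostic marginal-nonuniform learning.
arXiv:2611.12694, 2026.

\bibitem[Devroye et~al.(1996)]{dgl}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}.
Springer, 1996.

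\bibitem[Gold(1967)]{gold}
E.~M. Gold.
Language identification in the limit.
\emph{Information and Control}, 10(5):447--474, 1967.

\bibitem[G\"opfert et~al.(2019)]{gbbgtu}
C.~G\"opfert, S.~Ben-David, O.~Bousquet, S.~Gelly, I.~Tolstikhin, and R.~Urner.
When can unlabeled data improve the learning rate?
In \emph{Conference on Learning Theory}, 2019.

\bibitem[Hanneke and Moran(2026)]{hm}
S.~Hanneke and S.~Moran.
A theory of universal agnostic learning.
arXiv:2601.20961, 2026.

\bibitem[Hanneke and Xu(2025)]{hx}
S.~Hanneke and M.~Xu.
Universal rates of ERM for agnostic learning.
In \emph{Conference on Learning Theory}, 2025.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[H{\o}gsgaard et~al.(2026)]{hrw}
M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel.
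Reconciling universal and uniform learning with $Q$-aggregation.
arXiv:2609.05041, 2026.

\bibitem[Hopkins et~al.(2024)]{hklm}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan.
Realizable learning is all you need.
\emph{TheoretiCS}, 3, Article~2, 2024.

\bibitem[Massart and N\'ed\'elec(2006)]{mn}
P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning.
\emph{The Annals of Statistics}, 34(5):2326--2366, 2006.

\bibitem[Wu et~al.(2023)]{whgs}
C.~Wu, M.~Heidari, A.~Grama, and W.~Szpankowski.
Expected worst case regret via stochastic sequential covering.
\emph{Transactions on Machine Learning Research}, 2023.

\end{thebibliography}

\end{document}
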